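\documentclass[11pt,reqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}

\title{Stable recovery by transformed $L_1$ minimization:\\
a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Guo, Li and Liu on stable recovery by transformed
$\ell_1$ (TL1) minimization. As printed, the theorem is false for signals with
a large tail, so it cannot be proved verbatim. We prove their inequality, with
their restricted isometry condition and their constants, under a restriction
on the tail whose order is necessary. We also prove it for every signal when
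the entries of the error are truncated at one. The proof rests on two
elementary lemmas and uses neither a partition of the error into blocks nor a
convex decomposition into sparse vectors. It gives smaller constants, and for
$s$-sparse signals it needs only $\delta_{2s}<1/\sqrt2$, whatever the value of
the penalty parameter.
\end{abstract}

\noindent\textbf{Key words.} Stochastic collocation, TL1 minimization,
Compressive sensing, Restricted isometry property

\section{Introduction}
In uncertainty quantification one often has to compute a generalized
polynomial chaos (gPC) expansion from fewer model evaluations than there are
coefficients. If the coefficient vector is nearly $s$-sparse, $\ell_1$
minimization recovers it stably, provided that the restricted isometry constant
$\delta_{2s}$ of the measurement matrix is small. Cand\`es \cite{Candes} proved
this for $\delta_{2s}<\sqrt2-1$ by cutting the error into blocks of size $s$.
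Cai and Zhang \cite{CZ} reached the sharp condition $\delta_{2s}<1/\sqrt2$.
They write the tail of the error as a convex combination of sparse vectors, by
an induction found independently by Xu and Xu \cite{XX}, and insert this
combination into a quadratic identity with tuned parameters. Convex
decomposition is also the tool in the recent work \cite{RZ}.

The TL1 penalty $P_a$ is a nonconvex alternative to the $\ell_1$ norm. It is
not homogeneous, and Zhang and Xin \cite{ZX} therefore rescale the data before
proving stable recovery of sparse signals. Li, Chen, Ge and Yang \cite{LCGY}
combine this rescaling with convex decomposition and obtain a threshold that
tends to $1/\sqrt2$ as $a\to\infty$. Guo, Li and Liu \cite{GLL} adapt the block
argument. Their main theorem states an error bound for arbitrary signals with
no rescaling, which they apply to stochastic collocation.

This paper makes two contributions. First, we show that the bound of
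\cite{GLL} is false in the stated generality, and we correct it without
changing its isometry condition or its constants. Second, we give a short,
self-contained proof of the corrected theorem. Let $B$ be the measurement
matrix and let $h_S$ consist of the $s$ largest entries of the error $h$.
Instead of decomposing $h$, we select the largest entries of
$(I-B^\top B)h_S$. The isometry property is then needed on a single set of $2s$
indices.

Sections 2 and 3 fix the problem and recall the earlier claim. Section 4 states
the recovery theorems, Section 5 gives the counterexamples, and Section 6
concludes. The proof is in Appendix A.

\section{gPC expansion and problem setup}
Let $\Phi_1,\dots,\Phi_N$ be the tensor Legendre polynomials of total degree at
most $k$, orthonormal for the uniform probability measure on $[-1,1]^d$. The
values of $f=\sum_jx_j\Phi_j$ at points $z^1,\dots,z^M$ form the vector $Ax$,
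where $A_{ij}=\Phi_j(z^i)$. We wish to recover $x$ from these values.

More generally, let $B\in\R^{M\times N}$, $x\in\R^N$ and $b=Bx+e$ with
$\|e\|_2\le\varepsilon$. For $a>0$ put
\[
\rho_a(t)=\frac{(a+1)t}{a+t}\quad(t\ge0),\qquad
P_a(y)=\sum_{i=1}^N\rho_a(|y_i|),
\]
and let $\hat x$ be any solution of
\begin{equation}\label{eq:TL1}
\min_{y\in\R^N}P_a(y)\quad\text{subject to}\quad\|By-b\|_2\le\varepsilon .
\end{equation}
The proofs use only that $\hat x$ is feasible and that $P_a(\hat x)\le P_a(x)$.

We write $y_S$ for the vector obtained from $y$ by setting the entries outside
$S$ to zero. The vector $x_s$ keeps $s$ entries of $x$ of largest modulus, and
\[
\sigma=P_a(x-x_s)
\]
measures the tail of $x$.

\section{Preliminaries}
\subsection{Restricted isometry property}
\begin{Definition}[see \cite{Candes}]
The constant $\delta=\delta_{2s}$ of $B$ is the least number with
$\bigl|\|Bu\|_2^2-\|u\|_2^2\bigr|\le\delta\|u\|_2^2$ for every $u$ having at
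most $2s$ nonzero entries.
\end{Definition}
We assume $2s<N$. This is automatic when $M<N$ and $\delta<1$, since any $2s$
columns of $B$ are then independent. By the definition, each principal
submatrix of $I-B^\top B$ of order $2s$ has its eigenvalues in
$[-\delta,\delta]$. Hence
\begin{equation}\label{eq:rip}
\bigl\|\bigl((I-B^\top B)u\bigr)_U\bigr\|_2\le\delta\|u\|_2
\qquad\text{if $u$ is supported in $U$ and $|U|=2s$.}
\end{equation}

\subsection{Constrained TL1 minimization}\label{sec:claim}
The function $\rho_a$ is increasing and less than $a+1$. It is subadditive,
because
\[
\rho_a(t+t')=\frac{(a+1)t}{a+t+t'}+\frac{(a+1)t'}{a+t+t'}
\le\rho_a(t)+\rho_a(t').
\]
Thus $P_a$ obeys the triangle inequality.

The main theorem of \cite{GLL} is Theorem 4.2 there, and Theorem 4.1 there is
its case $\varepsilon=0$. (All references are to the arXiv text.) It asserts
that if
\begin{equation}\label{eq:cond}
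\delta<\frac1{1+\sqrt2\,\kappa},\qquad\text{where }\kappa=\frac{a+1}a,
\end{equation}
then for every $x$
\begin{equation}\label{eq:claim}
\|\hat x-x\|_2\le C_0\frac{\sigma}{\sqrt s}+C_1\varepsilon .
\end{equation}
With $D=1-(1+\sqrt2\,\kappa)\delta$, the constants of \cite{GLL} read
\begin{equation}\label{eq:const}
C_0=\frac{2+(6\sqrt2-2+2\sqrt2/a)\,\delta}{D},\qquad
C_1=\frac{2(1+\kappa)\sqrt{1+\delta}}{D}.
\end{equation}

\begin{Remark}\label{rem:gap}
The assertion fails for every $B$ that satisfies \eqref{eq:cond} and has $M<N$.
If $Bx=0$ and $\varepsilon=0$, then $\hat x=0$. The error $\|x\|_2$ can be
arbitrarily large, while $\sigma<(a+1)N$.

The faulty step is the block estimate
$\sum_{j\ge2}\|h_{T_j}\|_2\le s^{-1/2}P_a(h_{T_0^c})$ for $h=\hat x-x$, which
is quoted from the rescaled setting of \cite{ZX}. It is derived from
$|h_i|\le\rho_a(|h_i|)\le P_a(h_{T_{j-1}})/s$ for $i\in T_j$, $j\ge2$. The
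first of these inequalities holds only when $|h_i|\le1$. So the derivation
requires $|h_i|\le1$ outside the $2s$ indices of $T_0\cup T_1$.
\end{Remark}

\section{Recovery of gPC coefficients via TL1 minimization}
We begin with a general matrix $B$, and treat exact data before noisy data.

\begin{Theorem}[Noiseless recovery]\label{thm:exact}
If $\delta<1/\sqrt2$, $\varepsilon=0$ and $x$ is $s$-sparse, then $x$ is the
unique solution of \eqref{eq:TL1}, for every $a>0$.
\end{Theorem}

The next result is the corrected form of the main theorem of \cite{GLL}. It
includes the case $\varepsilon=0$.

\begin{Theorem}[Noisy recovery]\label{thm:main}
Assume \eqref{eq:cond}, and let $C_0,C_1$ be given by \eqref{eq:const}. Then
\eqref{eq:claim} holds in each of the following cases:
\begin{itemize}
\item[\rm(i)] $\sigma\le c_as$, where $c_a=\dfrac{(a+1)(a+2)}{4a}$;
\item[\rm(ii)] at most $2s$ entries of $\hat x-x$ exceed $1$ in modulus.
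\end{itemize}
Moreover, for every $x\in\R^N$,
\begin{equation}\label{eq:clip}
\Bigl(\sum_{i=1}^N\min\{|\hat x_i-x_i|,1\}^2\Bigr)^{1/2}
\le C_0\frac{\sigma}{\sqrt s}+C_1\varepsilon .
\end{equation}
\end{Theorem}

\begin{Remark}
Since $c_a\ge(3+2\sqrt2)/4>1$, case (i) contains every signal with
$\sigma\le s$, and in particular every signal normalized by $P_a(x)\le1$. It
restricts neither the $s$ largest entries of $x$ nor the noise. By Remark
\ref{rem:gap}, case (ii) contains every instance in which the derivation of the
block estimate is valid.
\end{Remark}

Both theorems come from the following sharper estimate, which is proved with
them in Appendix A.

\begin{Theorem}[General estimate]\label{thm:general}
Let $\mu\ge1$ and $\lambda=\sqrt{1+\mu^2}$, and assume $\lambda\delta<1$. If
\begin{equation}\label{eq:tail}
2\sigma\le(\mu-1)(a+1)s,
\end{equation}
or if {\rm(ii)} holds, then
\begin{equation}\label{eq:general}
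\|\hat x-x\|_2\le\frac{2}{1-\lambda\delta}
\Bigl(\frac{\sigma}{\sqrt s}+\lambda\sqrt{1+\delta}\;\varepsilon\Bigr).
\end{equation}
\end{Theorem}

\begin{Remark}
For $s$-sparse $x$ we may take $\mu=1$. This gives stable recovery under
$\delta_{2s}<1/\sqrt2$, with no rescaling and with a constant independent of
$a$. The noiseless statement, Theorem \ref{thm:exact}, is not new: it also
follows from \cite{CZ} and the comparison of concave penalties with $\ell_1$
due to Gribonval and Nielsen \cite{GN}.
\end{Remark}

\subsection{Recovery properties}
The application to collocation needs the same sampling theorem as in
\cite{GLL}. It is not used elsewhere in this paper.

\begin{Theorem}[RIP for bounded orthonormal systems, see \cite{RW}]
\label{thm:BOS}
Let $\Phi_1,\dots,\Phi_N$ be orthonormal for a probability measure and bounded
in modulus by $K$, and let $z^1,\dots,z^M$ be independent samples of that
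measure. Let $0<\delta_*<1$. If
$M\ge C\delta_*^{-2}K^2s\log^3(2s)\log N$, then $A/\sqrt M$ has
$\delta_{2s}\le\delta_*$ with probability at least $1-N^{-\gamma\log^3(2s)}$.
The constants $C,\gamma>0$ are absolute.
\end{Theorem}

\begin{Theorem}[Recovery of Legendre expansions]
Let $A$ be the matrix of Section 2, formed from independent uniform samples.
Suppose that $0<\delta_*<1/(1+\sqrt2\,\kappa)$ and
\[
M\ge C\delta_*^{-2}\,3^ks\log^3(2s)\log N .
\]
Then, with probability at least $1-N^{-\gamma\log^3(2s)}$, the conclusions of
Theorem \ref{thm:main} hold for problem \eqref{eq:TL1} with $B=A$, for all $x$
and $e$. The constants are evaluated at $\delta_*$, and $C_1\varepsilon$ may be
replaced by $C_1\varepsilon/\sqrt M$.
\end{Theorem}

\begin{proof}
The basis polynomial of multi-degree $\nu$ has squared supremum
$\prod_i(2\nu_i+1)\le3^{|\nu|}\le3^k$, so Theorem \ref{thm:BOS} applies with
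$K^2=3^k$. Dividing $A$, $b$ and $\varepsilon$ by $\sqrt M$ leaves
\eqref{eq:TL1} unchanged. Now use Theorem \ref{thm:main} and the fact that
$C_0$ and $C_1$ increase with $\delta$.
\end{proof}

\section{Examples}
In this section $\varepsilon=0$. For $v\ne0$, let $Q_v$ be an $(N-1)\times N$
matrix whose rows are an orthonormal basis of $v^\perp$. Its kernel is $\R v$,
and $\|Q_vu\|_2^2=\|u\|_2^2-\langle u,v\rangle^2/\|v\|_2^2$. We write
$\mathbf 1=(1,\dots,1)$.

\subsection{An explicit counterexample}
Take $a=s=1$, $N=10$, $B=Q_{\mathbf 1}$ and $x=100\cdot\mathbf 1$. Then
$\delta=1/5<1/(1+2\sqrt2)$, so \eqref{eq:cond} holds. Since $C_0<16.5$ and
$\sigma<18$, the right side of \eqref{eq:claim} is less than $297$. But
$\hat x=0$, so the left side is $100\sqrt{10}>316$.

\subsection{The restriction on the tail is nearly optimal}
Let $N=2n+1$ with $n\ge2s$, and let $B=\sqrt{N/(N-s)}\,Q_{\mathbf 1}$. On
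$2s$-sparse unit vectors, $\|Bu\|_2^2$ ranges over
$[\frac{N-2s}{N-s},\frac N{N-s}]$, so $\delta=s/(N-s)$. Let $x$ have $n+1$
entries equal to $t>0$ and $n$ zero entries. The feasible vectors are
$x-r\mathbf 1$ with $r\in\R$, and
\[
P_a(x-r\mathbf 1)=(n+1)\rho_a(|t-r|)+n\rho_a(|r|)
\ge n\rho_a(t)+\rho_a(|t-r|),
\]
with equality at $r=t$. Hence $\hat x=x-t\mathbf 1$. The error $t\sqrt N$ is
unbounded in $t$, although
\[
2\sigma<2(a+1)(n+1-s)=\bigl(\delta^{-1}-1+s^{-1}\bigr)(a+1)s .
\]
On the other hand, Theorem \ref{thm:general} bounds the error whenever
\[
2\sigma<\bigl(\sqrt{\delta^{-2}-1}-1\bigr)(a+1)s .
\]
The ratio of the two thresholds tends to $1$ as $\delta\to0$.

\subsection{Measuring the tail in $\ell_1$ does not help}
One might try to save \eqref{eq:claim} by replacing $\sigma$ with a multiple of
$\|x-x_s\|_1$, as in \cite[Remark 4.2]{GLL}. Let $v$ have $p$ entries equal to
$L\ge1$, followed by $q>(a+1)p$ ones. Let $x$ have $p$ zeros followed by $q$
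ones, and take $B=Q_v$. Then $\delta\le2s/p$ for every $L$. The function
\[
F(r)=P_a(x-rv)=p\rho_a(L|r|)+q\rho_a(|1-r|)
\]
decreases for $r\le0$, is concave on $[0,1]$, and increases for $r\ge1$. Also
$F(1)<(a+1)p<q=F(0)$. Thus $\hat x=x-v$, and the error is at least $L$. Since
$x$ does not depend on $L$, no function of $a$, $s$, $x$ and an upper bound on
$\delta$ can control the error for all signals.

\section{Conclusion}
Because the TL1 penalty is bounded, the estimate of \cite{GLL} cannot hold for
all signals. It does hold, with the original constants, when
$P_a(x-x_s)\le c_as$, and it holds for all signals once the error is truncated.
The proof needs one comparison of $\rho_a$ with a linear function and the
isometry property on one set of $2s$ indices.

\appendix
\section{Proof of Theorems \ref{thm:exact}--\ref{thm:general}}
Put $h=\hat x-x$, so that $\|Bh\|_2\le2\varepsilon$. Relabel the coordinates so
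that $|h_1|\ge\dots\ge|h_N|$, and set
\[
S=\{1,\dots,s\},\qquad H=\|h_S\|_2,\qquad\tau=|h_{2s+1}| .
\]
Then
\begin{equation}\label{eq:order}
\|h_S\|_1\le\sqrt s\,H,\qquad\tau\le\|h_{S^c}\|_\infty\le H/\sqrt s .
\end{equation}

The first lemma removes the penalty from the problem. It starts from the usual
cone inequality \cite{Candes,GLL}. The idea of comparing a concave penalty with
$\ell_1$ on the sorted entries goes back to \cite{GN}.

\begin{Lemma}\label{lem:cone}
$\displaystyle\|h_{S^c}\|_1\le\|h_S\|_1+2\sigma\,\frac{a+\tau}{a+1}$.
\end{Lemma}

\begin{proof}
Write $x_s=x_J$ with $|J|=s$. Minimality and the triangle inequality give
\[
P_a(x_J)+\sigma\ge P_a(x+h)\ge P_a(x_J)-P_a(h_J)+P_a(h_{J^c})-\sigma .
\]
As $S$ carries the largest entries of $h$, it follows that
\begin{equation}\label{eq:cone}
P_a(h_{S^c})-P_a(h_S)\le P_a(h_{J^c})-P_a(h_J)\le2\sigma .
\end{equation}
The function
\[
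g(t)=t-\frac{a+\tau}{a+1}\,\rho_a(t)=(t-\tau)\,\frac t{a+t}
\]
is nonpositive on $[0,\tau]$ and increasing on $[\tau,\infty)$. Therefore
$\sum_{i>s}g(|h_i|)\le\sum_{s<i\le2s}g(|h_i|)\le\sum_{i\le s}g(|h_i|)$. Adding
$\frac{a+\tau}{a+1}$ times \eqref{eq:cone} proves the lemma.
\end{proof}

The second lemma takes the place of the decompositions in earlier proofs.

\begin{Lemma}\label{lem:rip}
Suppose $\|h_{S^c}\|_\infty\le\alpha$ and $\|h_{S^c}\|_1\le s\alpha$, and put
$R=\sqrt{H^2+s\alpha^2}$. Then
\[
\|h\|_2\le R\qquad\text{and}\qquad H\le\delta R+\sqrt{1+\delta}\,\|Bh\|_2 .
\]
\end{Lemma}

\begin{proof}
The first bound follows from
$\|h_{S^c}\|_2^2\le\|h_{S^c}\|_\infty\|h_{S^c}\|_1\le s\alpha^2$. For the
second, let $w=(I-B^\top B)h_S$. Let $T\subset S^c$ index the $s$ largest
values of $|w_i|$ outside $S$, and let $m$ be the least of these values. Then
\begin{equation}\label{eq:dual}
\sum_{i\notin S}|w_i||h_i|
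\le m\|h_{S^c}\|_1+\alpha\sum_{i\in T}(|w_i|-m)
\le\alpha\sum_{i\in T}|w_i| .
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{eq:rip},
\[
\langle w,h\rangle\le\sum_{i\in S}|w_i||h_i|+\sum_{i\in T}|w_i|\,\alpha
\le\|w_{S\cup T}\|_2\,R\le\delta HR .
\]
Hence
$H^2=\langle w,h\rangle+\langle Bh_S,Bh\rangle
\le\delta HR+\sqrt{1+\delta}\,H\|Bh\|_2$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Under \eqref{eq:tail} we have
$2\sigma\frac{a+\tau}{a+1}\le2\sigma+(\mu-1)s\tau$. The same holds under (ii),
where $\tau\le1$. By Lemma \ref{lem:cone} and \eqref{eq:order}, we may
therefore apply Lemma \ref{lem:rip} with $\alpha=\mu H/\sqrt s+2\sigma/s$. The
triangle inequality in $\R^2$ gives
\[
R=\Bigl\|\Bigl(H,\ \mu H+\frac{2\sigma}{\sqrt s}\Bigr)\Bigr\|_2
\le\lambda H+\frac{2\sigma}{\sqrt s}
\le\lambda\delta R+2\lambda\sqrt{1+\delta}\,\varepsilon+\frac{2\sigma}{\sqrt s}.
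\]
Solving for $R$ and using $\|h\|_2\le R$, we obtain \eqref{eq:general}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Take $\mu=1$ and $\sigma=\varepsilon=0$. Then every feasible $\hat x$ with
$P_a(\hat x)\le P_a(x)$ equals $x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\mu=\kappa+\frac12$, so that \eqref{eq:tail} becomes (i). Then
$\lambda^2=\kappa^2+\kappa+\frac54\le(1+\kappa)^2$, and hence
$1-\lambda\delta\ge D>0$. By \eqref{eq:const}, the estimate \eqref{eq:general}
implies \eqref{eq:claim} in cases (i) and (ii).

It remains to prove \eqref{eq:clip} when $u=\sigma/s>c_a$. In that case
$4u-2>a+1$, so $u(4u-2)>c_a(a+1)\ge a+2$. Using
$\min\{t,1\}^2\le\rho_a(t)<a+1$ and \eqref{eq:cone}, we get
\[
\sum_i\min\{|h_i|,1\}^2\le s+P_a(h_{S^c})\le(a+2+2u)s\le4u^2s
=\Bigl(\frac{2\sigma}{\sqrt s}\Bigr)^2 .
\]
Since $C_0\ge2$, this proves \eqref{eq:clip}.
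\end{proof}

\begin{Remark}
The hypotheses on the tail in Lemma \ref{lem:rip} are those of \cite{CZ,XX}.
Inequality \eqref{eq:dual} is the elementary dual counterpart of their convex
decomposition: it bounds the one linear functional that the proof needs.
Pairing $Bh_S$ with $Bh$, and the form \eqref{eq:rip} of the isometry property,
are standard \cite{FR,XX}. A closely related bound of the head by the tail is
obtained by convex decomposition in \cite{RZ}. The simplification here comes
from choosing $T$ according to $w$ and then estimating on $S\cup T$ in one
step.
\end{Remark}

\end{document}
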